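# A simpler proof of the Campêlo–Severín inequalities for the general Grundy domination problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of vertices is *legal* if each term dominates some vertex that no earlier term dominates. Campêlo and Severín modeled the longest legal sequence as an integer program and proved that a large family of inequalities is valid for its polytope. We give a simpler proof of this theorem that works directly on the constraints and needs weaker hypotheses. We also show that the whole family follows from its members with right-hand side 1 by one Chvátal–Gomory rounding, and that the rounding cannot be omitted. Finally, we reprove the correctness of the model and derive the formulas for paths and web graphs from a single lemma, which closes a gap in their original proofs.

## 1. Introduction

A dominating set of a graph can be built greedily, by repeatedly taking any vertex that dominates something new. How many steps can this take? The answer is the *Grundy domination number* if a vertex dominates its closed neighborhood [1], and the *Grundy total domination number* if it dominates its open neighborhood [2]. For instance, consider the path $a,c,b$ with closed neighborhoods. The procedure stops after one step if it starts at $c$, and after two if it starts at $a$.

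Both parameters are NP-hard to compute [1, 2]. Campêlo and Severín [3, 4, 5] unified them by prescribing, for each vertex, whether its neighborhood is closed or open. In [5] they prove two theorems. Theorem 3.1 says that an integer program $F_1$ computes the general parameter. Theorem 4.3, which we regard as the main one, says that a general family of inequalities is valid for the polytope of $F_1$. This family supplies the cuts of their branch-and-cut algorithm. They also determine the parameter on paths and web graphs. For closed neighborhoods, the value on web graphs was also obtained by Nasini and Torres [7].

In this work, we simplify the proof of the main theorem. The only earlier argument that we know of is the one of Campêlo and Severín. It separates the $y$-terms into four sums, estimates them by counting footprinted vertices, and splits into cases according to that count. One case splits again, and legality is then applied both forwards and backwards along the sequence.

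We keep their grouping of the $y$-terms into a *ladder* and a *column*, and their bound on the column. The idea of asking first whether the ladder is used comes from their worked example. Two remarks then replace the counting and the subcases:

- If no ladder variable equals 1, the inequality follows by adding up constraints of $F_1$.
- Otherwise, the earliest ladder variable equal to 1 forces the rest of the ladder and all the $x$-terms to vanish.

The resulting proof does not mention legal sequences, so it is independent of the correctness of the model.

So that every main statement of [5] is covered, we treat paths and web graphs in Section 2 and the correctness of $F_1$ in Section 3. The main theorem is proved in Section 4, using only (1)–(7) below. Section 5 contains the conclusions. No earlier result is used without proof.

### 1.1. Definitions and notation

Let $G=(V,E)$ be a simple graph on $n$ vertices and let $C\subseteq V$. As in [5], put
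$$
N\langle v\rangle\doteq\begin{cases}N[v]&\text{if } v\in C,\\ N(v)&\text{if } v\notin C.\end{cases}
$$
We say that $v$ *covers* the vertices of $N\langle v\rangle$. Note that $u\in N\langle v\rangle$ if and only if $v\in N\langle u\rangle$.

In a sequence of vertices, a term *footprints* the vertices that it covers and no earlier term covers. The sequence is *legal* if every term footprints at least one vertex, which forces the terms to be distinct. The largest length of a legal sequence is denoted by $\gamma_{\rm gr}(G;C)$.

The pair $G;C$ is an *instance* if no $N\langle v\rangle$ is empty. In an instance, a longest legal sequence covers $V$, since an uncovered $u$ would let us append a vertex of $N\langle u\rangle$. Our definition therefore agrees with that of [5]. For an induced subgraph $H$, we write $H;C$ for the pair $H;C\cap V(H)$, which need not be an instance.

## 2. The general Grundy domination problem on paths and web graphs

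We start with a standard count (see [5, Proposition 2.2]). It holds because the terms after $v$ footprint disjoint non-empty subsets of $V\setminus N\langle v\rangle$.

**Observation 2.1.** *A legal sequence starting at $v$ has length at most $n-|N\langle v\rangle|+1$. In case of equality, it covers $V$ and every term after $v$ footprints exactly one vertex.*

The next lemma serves both families of graphs. The construction in its "if" part is taken from [5].

**Lemma 2.2.** *Let $v\notin C$ be a non-isolated vertex. Suppose that $H\doteq G-N[v]$ is a path on $t\ge1$ vertices and that every neighbor of $v$ is adjacent to an end of $H$. Then $G;C$ has a legal sequence of length $t+2$ starting at $v$ if and only if $\gamma_{\rm gr}(H;C)=t$.*

*Proof.* Let $S$ be a legal sequence of $H;C$ of length $t$, and let $w\in N(v)$. Then $(v,S,w)$ is legal, because $v$ covers no vertex of $H$ and $w$ is the first term to cover $v$.

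Conversely, take a legal sequence of length $t+2=n-|N\langle v\rangle|+1$ starting at $v$. By Observation 2.1, it has the form $(v,T,w,\ldots)$, where $w$ footprints only $v$ and each term of $T$ footprints exactly one vertex. These footprinted vertices lie in $H$. So do the terms of $T$, since they differ from $v$ and do not cover it. Hence $T$ is a legal sequence of $H;C$ covering exactly $|T|$ vertices of $H$.

An end of $H$ adjacent to $w$ is among those vertices, since $w$ does not footprint it. Number $H$ as $1,\ldots,t$ starting from that end. While $H$ is not covered, let $a\ge2$ be its first uncovered vertex and append $a-1$ to $T$. Within $H$, this term footprints only $a$. We end with a legal sequence of $H;C$ of length $t$, which is the largest possible. ∎

Let $P_n$ be the path $1,\ldots,n$. The notion of a *good configuration* [3, 5] is recursive. The set $C$ is good for a one-vertex path if it contains that vertex, and for a two-vertex path if it misses at least one of the two. It is good for a longer path $P$ if $P$ has an end $v\notin C$ such that $C$ is good for $P-N[v]$.

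**Proposition 2.3** ([5, Proposition 2.6 and Corollary 2.7]). *If $C$ is good for $P_n$, then $\gamma_{\rm gr}(P_n;C)=n$. Otherwise, $\gamma_{\rm gr}(P_n;C)=n-1$.*

*Proof.* The cases $n\le 2$ are immediate, so let $n\ge3$. The sequence $(1,\ldots,n-1)$ is legal, since $j$ footprints $j+1$. By Observation 2.1, a longer legal sequence has length $n$ and starts at an end $v\notin C$. By Lemma 2.2 and induction, such a sequence starting at $v$ exists if and only if $C$ is good for $P_n-N[v]$. ∎

For $k\ge1$ and $n\ge2(k+1)$, the *web graph* $W_n^k$ has vertices $0,\ldots,n-1$. Two distinct vertices are adjacent when their cyclic distance is at most $k$.

**Proposition 2.4** ([5, Proposition 2.8]). *Let $G=W_n^k$. If there is $v\notin C$ such that $G-N[v]$ is a path for which $C$ is good, then $\gamma_{\rm gr}(G;C)=n-2k+1$. Otherwise, $\gamma_{\rm gr}(G;C)=n-2k$.*

*Proof.* The sequence $(0,\ldots,n-2k-1)$ is legal, since $j$ footprints $j+k$. Put $t\doteq n-2k-1$. By Observation 2.1, a longer legal sequence has length $t+2$ and starts outside $C$.

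Fix $v\notin C$ and rotate the labels so that $v=0$. The graph $H\doteq G-N[0]$ has the $t$ vertices $k+1,\ldots,n-k-1$, and two of them are adjacent when they differ by at most $k$. Every neighbor of $0$ is adjacent to $k+1$ or to $n-k-1$.

If $k=1$ or $t\le2$, then $H$ is a path with these ends. By Lemma 2.2 and Proposition 2.3, a legal sequence of length $t+2$ starts at $0$ if and only if $C$ is good for $H$.

Otherwise, every vertex of $H$ lies in a triangle of $H$. Then $H$ is not a path, and every vertex other than $0$ has two neighbors in $V(H)\cup\{0\}$. Any second term would footprint at least two vertices, so no legal sequence of length $t+2$ starts at $0$, by Observation 2.1. ∎

The proofs in [4, 5] assert that, in these extremal sequences, a neighbor of the first vertex can occur only as the last term. This can fail. With $C=\emptyset$, consider $(1,4,2,3)$ in $P_4$ and $(0,3,1,2)$ in $W_5^1$. Lemma 2.2 does not need that assertion.

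## 3. Integer programming formulation

From now on, $G;C$ is an instance and $m\ge\gamma_{\rm gr}(G;C)$ is an integer. The formulation $F_1$ of [5] has binary variables $x_{vj}$ and $y_{vj}$ for $v\in V$ and $1\le j\le m$. We read $y_{vj}=1$ as "$v$ is chosen at step $j$", and $x_{uj}=1$ as "$u$ is still available after step $j$". The program maximizes $\sum_{j}\sum_v y_{vj}$ subject to

$$\sum_{v\in V}y_{vj}\le1\qquad(1\le j\le m),\tag{1}$$

$$\sum_{j=1}^m y_{vj}\le1\qquad(v\in V),\tag{2}$$

$$x_{uj}\le x_{u,j-1}\qquad(u\in V,\ 2\le j\le m),\tag{3}$$

$$x_{uj}+\sum_{v\in N\langle u\rangle}y_{vj}\le1\qquad(u\in V,\ 1\le j\le m),\tag{4}$$

$$y_{vj}\le\sum_{u\in N\langle v\rangle}(x_{u,j-1}-x_{uj})\qquad(v\in V,\ 2\le j\le m).\tag{5}$$

Constraints (3) and (4) give

$$x_{uh}+\sum_{v\in N\langle u\rangle}y_{vj}\le1\qquad(u\in V,\ j\le h).\tag{6}$$

In particular,

$$y_{vj}=1\quad\Longrightarrow\quad x_{uh}=0\ \text{ for all } u\in N\langle v\rangle \text{ and } h\ge j.\tag{7}$$

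The following proof is a condensed form of the one in [5].

**Theorem 3.1** ([5, Theorem 3.1]). *The optimal value of $F_1$ is $\gamma_{\rm gr}(G;C)$.*

*Proof.* By (1), a feasible point chooses at most one vertex per step. List the chosen vertices in order. If $v$, chosen at step $j$, footprinted nothing, then $j\ge 2$ and (7) would make the right-hand side of (5) zero. So the list is legal, and its length is the objective value.

Conversely, let $(v_1,\ldots,v_s)$ be legal, so that $s\le m$. Choose $v_j$ at step $j\le s$ and nothing afterwards. Set $x_{uj}=1$ exactly when $u$ is uncovered after step $j$. Then (1)–(4) hold. The right-hand side of (5) is non-negative, and when $y_{vj}=1$ it counts the vertices footprinted by $v$. Thus the point is feasible and has value $s$. ∎

## 4. Strengthening the formulation

### 4.1. Valid inequalities

For $U\subseteq V$, let $N^q\langle U\rangle\doteq\{v\in V:|N\langle v\rangle\cap U|=q\}$. The inequalities of [5] depend on the following data:

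- steps $i$ and $k$ with $2\le i\le m$ and $1\le k\le i$;
- a set $U$ of $p\ge1$ vertices;
- disjoint subsets $N$ and $W=\{w_1,\ldots,w_t\}$ of $N^p\langle U\rangle$, with $|W|=t\ge1$, such that $N\langle w_1\rangle\supseteq\cdots\supseteq N\langle w_t\rangle$ and $N\langle w_t\rangle\supseteq N\langle v\rangle$ for all $v\in N$;
- steps $1=j_1\le j_2\le\cdots\le j_{t+1}=i$.

The $(i,k,U,N,W,j_1,\ldots,j_{t+1})$-inequality is

$$
\sum_{u\in U}x_{ui}+\sum_{v\in N}y_{vi}+\sum_{r=1}^t\sum_{j=j_r}^{j_{r+1}}y_{w_rj}
+\sum_{v\in N^p\langle U\rangle}(p-1)y_{vk}+\sum_{q=1}^{p-1}\sum_{v\in N^q\langle U\rangle}q\,y_{vk}\le p.\tag{8}
$$

Its *ladder* is the set $L\doteq(N\times\{i\})\cup\{(w_r,j):1\le r\le t,\ j_r\le j\le j_{r+1}\}$. With

$$
X\doteq\sum_{u\in U}x_{ui},\qquad
Y\doteq\sum_{v\in V}\min\{|N\langle v\rangle\cap U|,\,p-1\}\,y_{vk},\qquad
Z\doteq\sum_{(v,j)\in L}y_{vj},
$$

inequality (8) reads $X+Y+Z\le p$. We need only two properties of $L$:

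- **(L1)** If $(v,j)\in L$, then $j\le i$ and $U\subseteq N\langle v\rangle$.
- **(L2)** If $(v,j),(v',j')\in L$ and $j<j'$, then $N\langle v'\rangle\subseteq N\langle v\rangle$.

The first holds because $N\cup W\subseteq N^p\langle U\rangle$. The second holds because, along the list $w_1,\ldots,w_t,N$, the steps never decrease and the neighborhoods never grow.

For example, take the path $a,c,b$ with $C=V$, and let $i=k=2$, $U=\{a,b\}$, $N=\emptyset$ and $W=\{c\}$. The inequality is
$$
\underbrace{x_{a2}+x_{b2}}_{X}+\underbrace{y_{a2}+y_{b2}+y_{c2}}_{Y}+\underbrace{y_{c1}+y_{c2}}_{Z}\le2 .
$$
If $Z=0$, it is the sum of the constraints (4) for $a$ and $b$ at step 2. Otherwise, the first choice of $c$ makes every vertex unavailable, so $X=0$ and $Z=1$, while $Y\le1$. The general case is no harder.

**Theorem 4.1** ([5, Theorem 4.3]). *Inequality (8) is valid for the convex hull of the integer feasible points of $F_1$. More generally, $X+Y+Z\le p$ is valid for every $L\subseteq V\times\{1,\ldots,m\}$ satisfying (L1) and (L2).*

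*Proof.* Let $(x,y)$ be an integer feasible point. By (1), we have $Y\le p-1$. Adding (6) over $u\in U$, with $j=k$ and $h=i$, gives
$$
X+Y\le X+\sum_{v\in V}|N\langle v\rangle\cap U|\,y_{vk}\le p .
$$
This settles the case $Z=0$.

Otherwise, take $(v,j)\in L$ with $y_{vj}=1$ and $j$ minimum. By (7), the $x$-variables of $N\langle v\rangle$ vanish from step $j$ on. Hence $X=0$ by (L1), and the ladder variables of later steps vanish by (L2) and (5). The other ladder variables of step $j$ vanish by (1). So $Z=1$, and $X+Y+Z\le 0+(p-1)+1=p$. ∎

### 4.2. The inequalities as rounding cuts

A *Chvátal–Gomory cut* of a linear system is obtained by taking a non-negative combination whose left-hand side has integer coefficients, and rounding its right-hand side down [6]. The bounds $X+Y\le p$ and $Y\le p-1$ above did not use integrality. This lets us obtain every inequality (8) as such a cut from the linear relaxation of $F_1$ and the case $|U|=1$.

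**Proposition 4.2.** *Let $(x,y)$ be a point of the linear relaxation of $F_1$ that satisfies all inequalities (8) with $|U|=1$. Then, for every inequality (8),*
$$
X+Y+Z\le p+1-\frac1p .
$$
*For every $p\ge2$, equality is attained in some instance.*

*Proof.* Replacing $U$ by $\{u\}$, for $u\in U$, gives admissible data with the same ladder. The corresponding inequality is $x_{ui}+Z\le1$. Summing over $u\in U$ gives the first of
$$
X+pZ\le p,\qquad X+Y\le p,\qquad Y\le p-1 .
$$
Adding these with multipliers $\frac1p$, $\frac{p-1}p$ and $\frac1p$ yields the bound.

For equality, let $G$ have vertices $w,u_1,\ldots,u_p,v_1,\ldots,v_p$, with edges $wu_a$ for all $a$ and $u_av_b$ for all $a\ne b$. Let $C=V$. Since $(w,v_1)$ is legal, $m\ge2$. Set
$$
y_{w,1}=1-\tfrac1p,\qquad y_{v_a,2}=x_{u_a,1}=x_{u_a,2}=\tfrac1p,\qquad x_{v_a,1}=1\qquad(1\le a\le p),
$$
and set all other variables to zero.

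Constraints (1)–(3) are clear. Constraint (4) holds with equality when its $x$-variable is positive, and follows from (1) otherwise. Constraint (5) follows from (3) and $x_{v_a,1}-x_{v_a,2}=1$.

As $v_a\in N\langle v_a\rangle\setminus N\langle w\rangle$, property (L2) prevents a ladder from containing both $(w,1)$ and some $(v_a,2)$. The positive terms of any ladder thus lie in a single step, so the inequalities (8) with $|U|=1$ follow from (L1) and (6).

Finally, take $i=k=2$, $U=\{u_1,\ldots,u_p\}$, $N=\emptyset$ and $W=\{w\}$. Then $X=1$, $Y=p-1$ and $Z=1-\frac1p$. ∎

## 5. Conclusions

The validity of the Campêlo–Severín inequalities reduces to one sum of constraints and one look at the earliest chosen entry of the ladder. The argument does not use constraint (2), and it applies to any set of vertex–step pairs satisfying (L1) and (L2).

The same bounds measure what the larger members of the family add to the linear relaxation. Once the members with $|U|=1$ are satisfied, a member with $|U|=p$ is violated by at most $1-1/p$, and this is sharp. In particular, for the Type II cuts of [5], where $p=2$, the largest possible remaining violation is $1/2$.
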